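# A SHARP LOWER BOUND FOR THE NUMBER OF SOLVENTS OF A QUADRATIC MATRIX EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the $n\times n$ quadratic $\lambda^2A+\lambda B+C$ has $p$ distinct eigenvalues and that $q$ of the corresponding eigenvectors satisfy the Haar condition, where $n\le q\le p\le 2n$. A theorem of Higham and Kim guarantees $\binom qn$ solutions of $AX^2+BX+C=0$. We raise this number to $\sum_j\binom{p-q}{j}\binom{q-j}{n-j}$ and show that the new bound is attained for every $n$, $q$, and $p$. We also show, with no assumption on the eigenvectors, that an equation with $p\ge n$ distinct eigenvalues has either no solution or at least $2^{p-n}$. This bound is likewise attained for $n\le p\le 2n$.

**Key words.** quadratic matrix equation, solvent, quadratic eigenvalue problem, Haar condition, matroid, greedy algorithm

**AMS subject classifications.** 15A24, 15A18, 05B35

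## 1. Introduction

A scalar quadratic equation has one or two roots. Its matrix counterpart

$$Q(X)=AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n},\tag{1.1}$$

may have no solutions, finitely many, or infinitely many. The solutions are called solvents, and our subject is how few of them there can be.

Solvents are tied to the eigenvalue problem for $Q(\lambda)=\lambda^2A+\lambda B+C$. We call $(\lambda,v)$ an eigenpair if $\lambda\in\mathbb C$, $v\ne0$, and $Q(\lambda)v=0$, and we call $Q$ regular if $\det Q(\lambda)\not\equiv0$. Each solvent $X$ gives a factorization

$$Q(\lambda)=(\lambda A+AX+B)(\lambda I-X),\tag{1.2}$$

so its eigenpairs are eigenpairs of $Q$. Conversely, $n$ eigenpairs with linearly independent eigenvectors define a solvent.

This correspondence is classical; see Dennis, Traub, and Weber [3], Gohberg, Lancaster, and Rodman [6], and Pereira [11]. Fuchs and Schwarz [5] showed that a generic quadratic has $\binom{2n}{n}$ solvents, and Slusky [13] determined the possible finite numbers of solvents of monic $2\times2$ matrix polynomials.

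The best general lower bound known to us is that of Higham and Kim [8, Thm. 2.1], which extends [3, Cor. 4.1]. A family of vectors in $\mathbb C^n$ satisfies the *Haar condition* if any $n$ of its members are linearly independent. Their theorem says that if $q$ distinct eigenvalues, $n\le q\le 2n$, have eigenvectors satisfying this condition, then there are at least $\binom qn$ solvents. It takes no account of eigenvalues whose eigenvectors lie outside the Haar family.

We obtain two main results. The first is that these other eigenvalues always produce further solvents, wherever their eigenvectors lie. If there are $p$ distinct eigenvalues, $q\le p\le 2n$, then the number of solvents is at least

$$F(n,q,p)=\sum_{j=0}^{p-q}\binom{p-q}{j}\binom{q-j}{n-j}.\tag{1.3}$$

The earlier bound is the term $j=0$. The gain can be exponential: for $p=2n$ and $q=n+1$ the bound rises from $n+1$ to $(n+3)2^{n-2}$. We show that (1.3) is the exact minimum for all $n\le q\le p\le2n$. We also describe the eigenvectors of the extremal equations, except when $(n,q,p)=(3,4,6)$.

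The second result dispenses with the Haar condition. If there are $p\ge n$ distinct eigenvalues, then the existence of one solvent, diagonalizable or not, implies the existence of $2^{p-n}$. We also give a bound under a condition on hyperplanes that is weaker than the Haar condition.

The matrix $A$ may be singular throughout. Polynomials of higher degree are not treated.

## 2. Theory

We begin by disposing of quadratics that are not regular.

**Lemma 2.1.** *If $Q$ is not regular and has a solvent, then it has infinitely many.*

*Proof.* Let $X$ be a solvent and let $y^*X=\mu y^*$ with $y\neq0$. For any vector $z$,

$$Q(X+zy^*)=\big((\mu+y^*z)A+AX+B\big)zy^*.\tag{2.1}$$

By (1.2), the matrix $\nu A+AX+B$ has a unit null vector $z_\nu$ for every $\nu\in\mathbb C$.

If $y^*z_\nu\ne0$ and $\nu\neq\mu$, take for $z$ the multiple of $z_\nu$ with $y^*z=\nu-\mu$. Then (2.1) gives a solvent with trace $\operatorname{trace}(X)+\nu-\mu$. So we are done unless $y^*z_\nu=0$ for all but finitely many $\nu$. In that case a limit point $z$ of the $z_\nu$ as $\nu\to\mu$ satisfies $y^*z=0$ and $(\mu A+AX+B)z=0$, and $X+tzy^*$ is a solvent for every $t$. ∎

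For a regular quadratic, the degree limits the number of eigenvectors in a subspace.

**Lemma 2.2.** *Let $Q$ be regular and let $Z\subseteq\mathbb C^n$ be a subspace of dimension $r$.*

1. *At most $2r$ distinct eigenvalues of $Q$ have an eigenvector in $Z$.*
2. *Suppose that $Z$ contains a $u$-dimensional invariant subspace of a solvent $X$. Then at most $2r-u$ distinct eigenvalues of $Q$ have an eigenvector in $Z$ and are not eigenvalues of $X$.*

*Proof.* Let the columns of $V$ form a basis of $Z$. By regularity, some $r\times r$ minor $\phi(\lambda)$ of $Q(\lambda)V$ is not identically zero. It has degree at most $2r$ and vanishes at each eigenvalue that has an eigenvector in $Z$. This proves the first part.

For the second, choose $V=[V_1,\ V_2]$ with $XV_1=V_1X_1$, where $X_1$ is $u\times u$. By (1.2),

$$Q(\lambda)V=\big[(\lambda A+AX+B)V_1,\ \ Q(\lambda)V_2\big]\operatorname{diag}(\lambda I-X_1,\,I).$$

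Hence $\det(\lambda I-X_1)$ divides $\phi$, and $u$ of the zeros of $\phi$, counted with multiplicity, are eigenvalues of $X$. ∎

The next lemma shows that a multiple eigenvalue need not create additional solvents. Slusky [13] uses this device for $n=2$.

**Lemma 2.3.** *If the null space of $Q(\mu)$ is spanned by $h$ and $Q'(\mu)h=0$, then $\mu$ is not a multiple eigenvalue of any solvent.*

*Proof.* Suppose that it is a multiple eigenvalue of the solvent $X$. The eigenvectors of $X$ for $\mu$ are multiples of $h$, so $Xx=\mu x+h$ for some $x$. Then

$$0=Q(X)x=Q(\mu)x+Q'(\mu)h=Q(\mu)x.$$

Thus $x$ is a multiple of $h$ and $Xx=\mu x$, a contradiction. ∎

For a finite family $S$ of vectors, let $\operatorname{rank}S$ be the dimension of its span, and let $b(S)$ be the number of subfamilies that are bases of the span. Repeated vectors count as different members, and $b(\emptyset)=1$.

Let $(\lambda_i,v_i)_{i=1}^p$ be eigenpairs of $Q$ with distinct $\lambda_i$, and suppose that $E=(v_1,\dots,v_p)$ spans $\mathbb C^n$. Each basis in $E$ defines a solvent by the rule $Xv_i=\lambda_iv_i$ on its members, and different bases give different spectra. Therefore

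$$Q\text{ has at least }b(E)\text{ solvents.}\tag{2.2}$$

If $Q$ is regular and $p=2n$, then all zeros of $\det Q(\lambda)$ are simple. By (1.2) every solvent then arises in this way, so there are exactly $b(E)$ solvents.

Finally, when $Q$ is regular Lemma 2.2 gives

$$|S|\le2\operatorname{rank}S\qquad\text{for all }S\subseteq E.\tag{2.3}$$

## 3. Counting bases

We now bound $b(E)$ from below, using the greedy algorithm with random weights (see [10] for the greedy algorithm).

Give the members $e$ of $E$ independent times $t_e$, uniformly distributed on $(0,1)$. Inspect them in order of increasing time, and keep each one that is not in the span of those already kept. The output is a random basis. If no basis has probability greater than $\pi$, then $b(E)\ge1/\pi$.

For a basis $T$ and $e\in E\setminus T$, let $\Gamma(e)\subseteq T$ consist of the members that have a nonzero coefficient in the expansion of $e$. A rejected vector is a combination of vectors kept earlier, so

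$$\text{if the output is }T,\text{ then }t_e>t_g\text{ for all }e\notin T\text{ and }g\in\Gamma(e).\tag{3.1}$$

We shall select independent events from (3.1) by means of two standard facts about bipartite graphs [12, Chap. 16].

- (Hall.) If every set $S$ of left vertices has at least $|S|-u$ neighbors, then some matching covers all but at most $u$ left vertices.
- (König.) The largest size of a matching equals the smallest size of a vertex cover.

**Lemma 3.1.** *Let $u\ge0$ be an integer and suppose that $|S|\le2\operatorname{rank}S+u$ for all $S\subseteq E$. Then*

$$b(E)\ge2^{|E|-\operatorname{rank}E-u}.$$

*If $u=0$ and equality holds, then for every basis $T$, each member of $E\setminus T$ is a multiple of a member of $T$.*

*Proof.* Fix a basis $T$ and join each $e\notin T$ to the members of $\Gamma(e)$. If $S\subseteq E\setminus T$ has neighborhood $K$, then $S\cup K$ has rank $|K|$, and so $|S|\le|K|+u$. Hence there is a matching with at least $|E|-|T|-u$ edges. The events $t_e>t_g$ for the matched pairs $(e,g)$ are independent, and each has probability $1/2$. The bound now follows from (3.1).

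If $u=0$ and equality holds, every $T$ has probability exactly $2^{-(|E|-|T|)}$, and the matching covers $E\setminus T$. Suppose that $e$ is matched to $g$ and that $\Gamma(e)$ contains some $f\ne g$. An ordering that begins with $g$, $e$, and then the rest of $T$ satisfies all the matched inequalities but violates (3.1). So $T$ has smaller probability, a contradiction. ∎

We regard the inequality with $u=0$ as known, since it also follows from Edmonds' partition theorem [4] and Greene's exchange theorem [7].

The next lemma is the main step. Its case $z=0$ is a standard consequence of the nonnegativity of matroid $h$-vectors [1]. Its case $z=1$ is close to an inequality of Brown and Colbourn [2], as applied to paving matroids in [9]. We need it for all $z\le k-1$. Write

$$G(k,m,z)=\sum_{i=0}^z\binom zi2^{-i}\binom{k+m-i}{m}.$$

**Lemma 3.2.** *Let $k\ge1$, $m\ge1$, and $0\le z\le k-1$ be integers. Let $E$ be a family in a $k$-dimensional space such that every subspace of dimension $i<k$ omits at least*

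$$k-i+m+\max(z-i,0)\tag{3.2}$$

*members of $E$. Then*

$$b(E)\ge\binom{k+m}{k}\Big(1+\frac{k}{2(k+m)}\Big)^z\ge G(k,m,z).\tag{3.3}$$

*The first inequality is strict if $z\ge1$ and $k\ge3$.*

*Proof.* The hypothesis implies that $E$ spans the space. Fix a basis $T$ and a member $f\in T$. Applying (3.2) to the span of a proper subset $K$ of $T$ gives

$$\#\{e\notin T:\Gamma(e)\not\subseteq K\}\ge m+\max(z-|K|,0).\tag{3.4}$$

Form a bipartite graph with left vertices $E\setminus T$. Its right vertices are the members of $T\setminus\{f\}$ together with $m$ copies of $f$. Join $e$ to each right vertex that represents a member of $\Gamma(e)$.

We claim that every vertex cover has size at least $m+z$. Let $K$ be the part of the cover in $T\setminus\{f\}$. There are three cases.

1. Some copy of $f$ is not in the cover. Then the cover contains every $e$ counted in (3.4), so its size is at least $|K|+m+(z-|K|)$.
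2. All copies of $f$ are in the cover and $K=T\setminus\{f\}$. Then the size is at least $m+k-1\ge m+z$.
3. All copies of $f$ are in the cover and $K\ne T\setminus\{f\}$. Applying (3.4) to $K\cup\{f\}$ shows that the size is at least $m+|K|+m+(z-|K|-1)\ge m+z$.

Thus a matching of size $m+z$ exists. By (3.4) with $K=T\setminus\{f\}$, the $m$ copies of $f$ can be matched. Augmenting a matching leaves its matched vertices matched, so some matching of size $m+z$ covers all the copies of $f$.

Condition on $t_f=t$, and suppose that the output is $T$ with $f$ the last member kept. By (3.1), the following independent events all occur.

- Each of the $m$ vertices matched to a copy of $f$ has time greater than $t$. Each such event has probability $1-t$.
- Each of the other $z$ matched pairs $(e,g)$ has $t_g<t$ and $t_g<t_e$. Each such event has probability $t-t^2/2$.
- Each of the remaining $k-1-z$ members of $T\setminus\{f\}$ has time less than $t$. Each such event has probability $t$.

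Integrating over $t$ and summing over $f$, we find that $T$ has probability at most

$$I_z=k\int_0^1w_z(t)\,dt,\qquad w_z(t)=t^{k-1}(1-t)^m(1-t/2)^z.$$

Hence $b(E)\ge1/I_z$.

Put $N=k+m$. The beta integral gives $1/I_0=\binom Nk$. For $0\le j\le k-2$, let $\tau_j$ be the mean of the probability density on $(0,1)$ proportional to $w_j$, so that $I_{j+1}/I_j=1-\tau_j/2$. Integrating the derivative of $t(1-t)w_j(t)$ gives

$$0=\int_0^1\Big(k-(N+1)t-j\,\frac{t(1-t)}{2-t}\Big)w_j(t)\,dt.$$

Since $(1-t)/(2-t)\le1/2$, it follows that

$$\tau_j\ge\frac{k}{N+1+j/2}\ge\frac{k}{N+k/2},$$

where the last inequality is strict for $j<k-2$. Therefore $I_j/I_{j+1}\ge1+k/(2N)$. Multiplying over $j=0,\dots,z-1$ proves the first inequality in (3.3) and the assertion about strictness.

The second inequality follows from the binomial theorem and the bound $\binom{N-i}{m}\le\binom Nk(k/N)^i$ for $0\le i\le k$. ∎

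We combine the two lemmas by classifying bases according to their members outside the Haar family. When these members span many others, fewer independent sets are available, and Lemma 3.2 supplies enough extra completions to make up the loss.

**Theorem 3.3.** *Let $E$ be a family of $p$ vectors in $\mathbb C^n$ satisfying (2.3), and let $H\subseteq E$ be a subfamily of size $q\ge n$ satisfying the Haar condition. Then $b(E)\ge F(n,q,p)$.*

*Equality holds if the members of $E\setminus H$ are multiples of distinct members of $H$. For $(n,q,p)\ne(3,4,6)$, equality holds only in this case.*

*Proof.* Put $R=E\setminus H$ and $d=p-q$. Suppose first that the members of $R$ are multiples of distinct members of $H$. A basis then consists of some $j$ members of $R$ and any $n-j$ of the $q-j$ members of $H$ not parallel to them. Hence $b(E)=F(n,q,p)$.

If $q=n$, then $F(n,q,p)=2^{p-n}$. The remaining assertions follow from Lemma 3.1 with $T=H$, because (2.3) forbids three parallel vectors.

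Now let $m=q-n\ge1$. By (2.3), $p\le2n$, and so $d\le n-1$. For a linearly independent $J\subseteq R$, define

$$L(J)=R\cap\operatorname{span}J,\qquad a(J)=|L(J)|-|J|,$$

and let $b_J$ be the number of bases $T$ of $E$ with $T\cap R=J$. Thus $b_J$ is the number of bases in the image of $H$ in $\mathbb C^n/\operatorname{span}J$.

Write $j=|J|$, $k=n-j$, and $a=a(J)$. Then $k\ge1$ and $a\le d-j\le k-1$. A subspace of dimension $i<k$ in the quotient lifts to a subspace $Z\supseteq\operatorname{span}J$ of dimension $i+j<n$. The Haar condition and (2.3) give, respectively,

$$|H\cap Z|\le i+j,\qquad |H\cap Z|\le2(i+j)-|L(J)|=2i+j-a.$$

Since $q=k+j+m$, the subspace omits at least $k-i+m+\max(a-i,0)$ members of the image of $H$. Lemma 3.2 therefore yields

$$b_J\ge G(k,m,a)=\sum_{J\subseteq S\subseteq L(J)}2^{-(|S|-|J|)}\binom{q-|S|}{m}.\tag{3.5}$$

For $S\subseteq R$, the independent sets $J$ with $J\subseteq S\subseteq L(J)$ are exactly the bases of $S$. Summing (3.5) over $J$ and applying Lemma 3.1 to each $S$, we obtain

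$$b(E)\ge\sum_{S\subseteq R}\frac{b(S)}{2^{|S|-\operatorname{rank}S}}\binom{q-|S|}{m}\ge\sum_{S\subseteq R}\binom{q-|S|}{m}=F(n,q,p).$$

Finally, suppose that equality holds and that some $e\in R$ is not a multiple of any member of $H$. Then $n\ge2$, and (3.5) is an equality for $J=\{e\}$. For this $J$ we have $a\le1$, by (2.3).

If $n=2$, then $q=3$ and $a=0$, and $b_J=3>2=G(1,1,0)$, a contradiction.

If $n\ge3$, no member of $H$ has zero image in the quotient, so (3.2) holds with $z=1$. Hence

$$b_J\ge G(n-1,m,1)>G(n-1,m,0),$$

and the first inequality is strict for $n\ge4$. Equality in (3.5) thus forces $n=3$ and $a=1$. Then $d\ge2$, $q\ge4$, and $p\le6$, so $(n,q,p)=(3,4,6)$. Apart from this case, every member of $R$ is a multiple of a member of $H$, and these members of $H$ are distinct by (2.3). ∎

## 4. Lower bounds

We can now prove the main result.

**Theorem 4.1.** *Let $n\le q\le p\le2n$. Suppose that $Q(\lambda)$ has eigenpairs $(\lambda_i,v_i)_{i=1}^p$ with distinct $\lambda_i$, and that $v_1,\dots,v_q$ satisfy the Haar condition. Then $Q(X)$ has at least*

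$$F(n,q,p)=\sum_{j=0}^{p-q}\binom{p-q}{j}\binom{q-j}{n-j}$$

*solvents.*

*For every such $n$, $q$, and $p$ there is a quadratic with $A=I$ and real $B$ and $C$ that satisfies these hypotheses and has exactly $p$ distinct eigenvalues and exactly $F(n,q,p)$ solvents.*

*Proof.* A solvent exists by (2.2), so by Lemma 2.1 we may assume that $Q$ is regular. The bound then follows from (2.2), (2.3), and Theorem 3.3.

To attain it, let $h_1,\dots,h_q\in\mathbb R^n$ satisfy the Haar condition, and put $s=2n-q$. Then $p-q\le s\le n$. Choose real numbers $\alpha_1,\dots,\alpha_q$ and $\beta_1,\dots,\beta_s$ such that $\beta_i=\alpha_i$ for $p-q<i\le s$, with no other coincidences. Take $\alpha_i$ close to $0$ for $s<i\le n$ and close to $1$ for $n<i\le q$.

The $2n$ vectors

$$\begin{bmatrix}h_i\\0\end{bmatrix},\ \begin{bmatrix}0\\h_i\end{bmatrix}\quad(i\le s),\qquad\begin{bmatrix}h_i\\\alpha_ih_i\end{bmatrix}\quad(s<i\le q)$$

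then form a basis of $\mathbb R^{2n}$. Indeed, at the limiting values $0$ and $1$, they can be arranged as a block triangular matrix with the nonsingular diagonal blocks $[h_1,\dots,h_n]$ and $[h_1,\dots,h_s,h_{n+1},\dots,h_q]$.

We can therefore define the real matrix $[C,\ B]$ by

$$Ch_i=\alpha_i\beta_ih_i,\quad Bh_i=-(\alpha_i+\beta_i)h_i\quad(i\le s),\qquad(C+\alpha_iB)h_i=-\alpha_i^2h_i\quad(i>s).$$

With $A=I$, this gives $Q(\lambda)h_i=(\lambda-\alpha_i)(\lambda-\beta_i)h_i$ for $i\le s$, and $Q(\alpha_i)h_i=0$ for $i>s$. Comparing degrees, we find that

$$\det Q(\lambda)=\prod_{i=1}^q(\lambda-\alpha_i)\prod_{i=1}^s(\lambda-\beta_i).$$

So there are exactly $p$ distinct eigenvalues, with eigenvectors $h_1,\dots,h_q,h_1,\dots,h_{p-q}$.

At a double eigenvalue $\alpha_i$ we have $Q(\lambda)h_i=(\lambda-\alpha_i)^2h_i$. A null vector of $Q(\alpha_i)$ independent of $h_i$ would make $\alpha_i$ a triple zero of $\det Q(\lambda)$, so there is none. By Lemma 2.3 and (1.2), every solvent has distinct eigenvalues and hence comes from a basis of eigenvectors. By Theorem 3.3 there are exactly $F(n,q,p)$ such bases. ∎

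**Corollary 4.2.** *Assume the hypotheses of Theorem 4.1, with $(n,q,p)\ne(3,4,6)$. If there are exactly $F(n,q,p)$ solvents, then $v_{q+1},\dots,v_p$ are multiples of distinct members of $v_1,\dots,v_q$. The converse holds when $Q$ is regular and $p=2n$.*

*Proof.* If there are exactly $F(n,q,p)$ solvents, then $Q$ is regular by Lemma 2.1, and $b(E)=F(n,q,p)$ by (2.2) and Theorem 3.3. When $Q$ is regular and $p=2n$, the number of solvents is $b(E)$. Both assertions now follow from Theorem 3.3. ∎

If $q$ eigenvectors satisfy the Haar condition, then every hyperplane through the origin omits at least $q-n+1$ of them. This weaker property already gives more than $\binom qn$ solvents when $p>q>n$.

**Theorem 4.3.** *Let $n<q\le p\le2n$, and let $(\lambda_i,v_i)_{i=1}^p$ be eigenpairs of $Q(\lambda)$ with distinct $\lambda_i$. If every $(n-1)$-dimensional subspace of $\mathbb C^n$ omits at least $q-n+1$ of the $v_i$, then the number of solvents is at least*

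$$\binom qn\Big(1+\frac n{2q}\Big)^{p-q}.$$

*Proof.* The $v_i$ span $\mathbb C^n$, so as before we may assume that $Q$ is regular. Put $m=q-n$ and $z=p-q\le n-1$.

A subspace of dimension $i<n$ can be enlarged to a hyperplane by adjoining $n-1-i$ of the eigenvectors, so it omits at least $n-i+m$ of them. By (2.3) it also omits at least $p-2i=n-i+m+(z-i)$. Now apply Lemma 3.2 with $k=n$, and use (2.2). ∎

Our last theorem assumes nothing about the eigenvectors, not even that they span $\mathbb C^n$.

**Theorem 4.4.** *If $Q(\lambda)$ has $p\ge n$ distinct eigenvalues, then $Q(X)$ has either no solvent or at least $2^{p-n}$ solvents. The bound is attained for each $p$ with $n\le p\le2n$.*

*Proof.* Attainment is the case $q=n$ of Theorem 4.1.

Let $X$ be a solvent. By Lemma 2.1 we may assume that $Q$ is regular. Increasing $p$ if necessary, let $\mu_1,\dots,\mu_p$ be all the distinct eigenvalues of $Q$, where $\mu_1,\dots,\mu_s$ are those of $X$.

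For $i\le s$, choose an $X$-invariant subspace $U_i$ of codimension one in the generalized eigenspace of $X$ for $\mu_i$. Let $w_i$ be a vector of that generalized eigenspace outside $U_i$, so that $(X-\mu_iI)w_i\in U_i$. For $i>s$, let $w_i$ be an eigenvector of $Q$ for $\mu_i$. The subspace $U=U_1\oplus\cdots\oplus U_s$ has dimension $u=n-s$. Let $E$ be the family of images of $w_1,\dots,w_p$ in $\mathbb C^n/U$. It has rank $s$, and we identify its members with their indices.

For $S\subseteq E$, put $S_1=S\cap\{1,\dots,s\}$. The subspace $U+\operatorname{span}\{w_i:i\in S\}$ has dimension $u+\operatorname{rank}S$. It contains the $X$-invariant subspace $U+\operatorname{span}\{w_i:i\in S_1\}$, which has dimension $u+|S_1|$. The second part of Lemma 2.2 gives

$$|S|-|S_1|\le2(u+\operatorname{rank}S)-(u+|S_1|),$$

that is, $|S|\le2\operatorname{rank}S+u$. By Lemma 3.1, $b(E)\ge2^{p-s-u}=2^{p-n}$.

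For a basis $T$ of $E$, define $X_T$ to agree with $X$ on the invariant subspace $U+\operatorname{span}\{w_i:i\in T,\ i\le s\}$, and to satisfy $X_Tw_i=\mu_iw_i$ for $i\in T$ with $i>s$. Then $Q(X_T)$ vanishes on that subspace and on these vectors, so $X_T$ is a solvent. Its characteristic polynomial is that of $X|_U$ multiplied by $\prod_{i\in T}(\lambda-\mu_i)$. Different bases therefore give different solvents. ∎

## 5. Examples

Consider first the equation from [3] that is discussed in [8]:

$$X^2+\begin{bmatrix}-1&-6\\2&-9\end{bmatrix}X+\begin{bmatrix}0&12\\-2&14\end{bmatrix}=0.$$

Its eigenvalues $1,2,3,4$ have eigenvectors $e_1$, $e_2$, $e_1+e_2$, $e_1+e_2$, where $e_i$ is the $i$th unit vector. The largest Haar family has $q=3$, for which the earlier bound is $3$. Theorem 4.1 gives $F(2,3,4)=5$, which is the true number of solvents. Table 5.1 compares the two bounds for a larger problem.

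**Table 5.1.** *Lower bounds for $n=5$ and $p=10$.*

| $q$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $\binom qn$ | 1 | 6 | 21 | 56 | 126 | 252 |
| $F(n,q,p)$ | 32 | 64 | 102 | 146 | 196 | 252 |

The exception in Corollary 4.2 is necessary. In $\mathbb C^3$, take the Haar family $e_1,e_2,e_3,e_1+e_2+e_3$ and two copies of $e_1+e_2$. These six vectors split into the bases

$$\{e_1,\ e_3,\ e_1+e_2\},\qquad\{e_2,\ e_1+e_2+e_3,\ e_1+e_2\}.$$

Assign distinct eigenvalues near $0$ to the first basis and near $1$ to the second. As in the proof of Theorem 4.1, this defines a quadratic with $A=I$ having these eigenpairs. It has $4+2\cdot4=12=F(3,4,6)$ solvents, although $e_1+e_2$ is not a multiple of a member of the Haar family.

The first alternative in Theorem 4.4 can occur for every $n\ge3$. Let $Q(\lambda)$ be the direct sum of

$$\begin{bmatrix}\lambda^2&-1\\0&\lambda^2\end{bmatrix}$$

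and $n-2$ monic scalar quadratics whose $2n-4$ roots are distinct and nonzero. There are $2n-3\ge n$ distinct eigenvalues. By (1.2) and Lemma 2.3, a solvent would have $n$ distinct eigenvalues and hence $n$ independent eigenvectors. But no eigenvector of $Q$ has a nonzero second component, so there is no solvent.

## 6. Concluding remarks

Theorem 4.1 gives the least number of solvents for every admissible combination of the dimension, the number of distinct eigenvalues, and the size of a Haar family. When $Q$ is regular and $p=2n$, the Fréchet derivative of $Q$ is nonsingular at every solvent [8, Lem. 3.1]. In that case our bounds count solvents to which Newton's method converges locally and quadratically.

Two questions remain open. We do not know the best constant under the hyperplane hypothesis of Theorem 4.3, or the sharp bound for polynomials of higher degree.

For cubics, the factor $2$ in (2.3) becomes $3$, and repeating members of the Haar family no longer minimizes the number of bases. Adding a third copy of $e_1+e_2$ to the second example of section 5 gives seven vectors with $16$ bases. By contrast, seven vectors obtained by repeating the four Haar vectors, each used between one and three times, have at least $17$ bases.
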